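# A Universal Noise Bound for Continuously Updating GMM: Estimation and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuously updating GMM (CUE) objective of a linear instrumental variables model can be minimized exactly by algebraic methods. We ask how much of its global minimum is noise. With $k$ instruments and $q$ endogenous regressors, we show that the noise in the objective is of order at most $\sqrt{kq}$, simultaneously at all parameter values. The constant does not depend on the variance matrix, and the parameter space is unbounded. This order is already attained under homoskedasticity, so no pattern of heteroskedasticity, autocorrelation, or clustering makes the global search overfit by more than a constant factor beyond that benchmark. As a result, CUE is minimax rate optimal over all variance matrices when loss is measured by the Anderson–Rubin noncentrality. For symmetric cluster sums with a common mean, the bound extends to the feasible objective with up to half as many instruments as clusters. The key step is a packing bound for affine families of subspaces that does not involve their dimension.

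**Keywords:** continuously updating GMM, many weak instruments, Anderson–Rubin statistic, Welch bound, Hilbert function, chaining.

**JEL codes:** C12, C13, C26, C36.

## 1. Introduction

In a linear instrumental variables (IV) model, the continuously updating GMM estimator (CUE) of Hansen, Heaton, and Yaron (1996) is the parameter value at which the Anderson–Rubin (AR) statistic is smallest. Moreira, Newey, and Sharifvaghefi (2026) show how to find that value. The objective is a ratio of polynomials of degree at most $2k$, where $k$ is the number of instruments. With one endogenous regressor, a nonconstant objective has at most $4k-2$ stationary points, and all of them can be computed. The algorithm places no restriction on the variance matrix beyond positive definiteness.

An exhaustive search raises a statistical question. It finds every valley of the objective, including narrow ones created by sampling error. The number of candidates grows with $k$, and the weighting matrix can change on arbitrarily small scales. How deep can these valleys be? Is there a variance matrix for which exact minimization overfits much more than it does under homoskedasticity?

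This paper shows that there is not. Consider the Gaussian model with $q\le k$ endogenous regressors, irrelevant instruments, and any known positive definite variance matrix. We prove that, with probability at least $1-e^{-t}$, the objective $Q$ satisfies

$$
\sqrt k-C\sqrt q-\sqrt{2t}\;\le\;\sqrt{Q(\beta)}\;\le\;\sqrt k+C\sqrt q+\sqrt{2t}\qquad\text{for all }\beta\in\mathbb R^q, \tag{1}
$$

where $C$ is an absolute constant. When the variance matrix is the identity, (1) is the familiar bound on the extreme singular values of a Gaussian matrix; see Davidson and Szarek (2001). In (1), the entries of the matrix may be arbitrarily dependent. Continuous updating removes the effect of this dependence, up to the value of $C$.

We obtain a corresponding bound for instruments of any strength and for sub-Gaussian errors. It shows that the expected AR noncentrality at the CUE is at most a constant times $\sqrt{kq}$. No estimator improves on this order, even under homoskedasticity. The bound also controls the overidentification statistic, the likelihood ratio (LR) statistic, and the whole AR confidence set, which Moreira and Schlemper (2026) compute exactly when $q=1$.

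Han and Phillips (2006) and Newey and Windmeijer (2009) study GMM with many weak moments. The latter prove consistency of CUE on a compact parameter set of fixed dimension, with the eigenvalues of the moment variance bounded above and away from zero. Chao and Swanson (2005) and Hausman et al. (2012) show that limited information maximum likelihood (LIML) and a jackknife version of it are consistent when identification strength grows faster than $\sqrt k$. Mikusheva and Sun (2022) show that this threshold is necessary. Our bound reaches the threshold without eigenvalue conditions or compactness, and it allows $q$ to grow. Eigenvalue conditions are a real restriction here. The variance matrix in the testing design of Moreira, Newey, and Sharifvaghefi (2026) has a condition number of about $10^{14}$.

Boot and Ligtenberg (2023) use sign symmetry to derive the distribution of the feasible objective at the true parameter when $k$ is proportional to the sample size. We borrow their conditioning argument. Our bound holds at all parameter values at once, as an analysis of the minimizer requires.

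Rationality of the objective is not enough for these results. General covering bounds for rational maps, such as those of Zhang and Kileel (2023), depend on the degree. They leave an extra factor $\sqrt{\log k}$ and so miss the threshold. We use instead the fact that the objective is built from projections onto subspaces that are affine in $\beta$. The $m$th tensor powers of all these subspaces fit in a space only $\binom{m+q}{q}$ times as large as any one of them. The trace inequality of Welch (1974), in the tensor form used by Datta, Howard, and Cochran (2012), then gives a packing bound free of $k$. Alon (2009) uses a related rank argument. Our bound is an analogue, for noncommuting projections, of the bound of Haussler (1995) for Vapnik–Chervonenkis classes. To our knowledge, both this bound and (1) are new.

Section 2 describes the model. Section 3 develops the uniform bounds and their statistical consequences. Section 4 treats estimated variance matrices. Section 5 shows that the bounds are sharp. The supplemental appendix contains the remaining proofs.

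## 2. Problem setup

Let $Y=(y_1,Y_2)$ collect $n$ observations on the outcome and the $q$ endogenous regressors. Let $Z$ collect the $k\ge q\ge1$ instruments, with exogenous covariates partialled out. The sample moments are

$$
g(\beta)=R\,b(\beta),\qquad R=n^{-1/2}Z'Y,\qquad b(\beta)=(1,-\beta')'.
$$

We condition on the instruments throughout.

**Assumption 1.** *We have $\operatorname{vec}R=\operatorname{vec}M+B\varepsilon$ for nonrandom matrices $M$ and $B$. The coordinates of $\varepsilon\in\mathbb R^N$ are independent, with mean zero, variance one, and $\mathbb E\exp(\varepsilon_i^2/K^2)\le2$. With $\Sigma=BB'$, the matrix $(b'\otimes I_k)\Sigma(b\otimes I_k)$ is positive definite for every $b\ne0$.*

The last condition holds whenever $\Sigma$ is positive definite. Since $B$ and $N$ are unrestricted, the assumption covers heteroskedastic, clustered, and autocorrelated errors that are linear in independent innovations. Gaussian innovations and random signs both satisfy it with $K=2$. The model is correctly specified if $Mb(\beta^*)=0$ for some $\beta^*\in\mathbb R^q$.

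Define

$$
\bar g(\beta)=Mb(\beta),\qquad A(\beta)=B'\{b(\beta)\otimes I_k\},\qquad \Omega(\beta)=A(\beta)'A(\beta).
$$

Then $g(\beta)=\bar g(\beta)+A(\beta)'\varepsilon$ has variance $\Omega(\beta)$. Until Section 4, we treat $\Sigma$ as known. The CUE objective and its noncentrality are

$$
Q(\beta)=g(\beta)'\Omega(\beta)^{-1}g(\beta),\qquad \lambda(\beta)=\bar g(\beta)'\Omega(\beta)^{-1}\bar g(\beta),
$$

and $\mathbb EQ(\beta)=k+\lambda(\beta)$. We use $\lambda$ as the loss function. It measures how strongly the moment conditions separate $\beta$ from the truth. For example, if $q=1$, $\Sigma=I$, and $M=\pi(\beta^*,1)$, then $\lambda(\beta)=\|\pi\|^2(\beta-\beta^*)^2/(1+\beta^2)$.

Both functions are homogeneous of degree zero in $b$. They extend continuously to the compact space obtained by adding directions at infinity, and every inequality below extends with them. The CUE $\widehat\beta$ is a global minimizer of $Q$ on this space. The overidentification and LR statistics are $J=Q(\widehat\beta)$ and $LR(\beta)=Q(\beta)-J$.

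Let $P_\beta=A(\beta)\Omega(\beta)^{-1}A(\beta)'$, an orthogonal projection of rank $k$. Let $v(\beta)=A(\beta)\Omega(\beta)^{-1}\bar g(\beta)$, so that $\|v(\beta)\|^2=\lambda(\beta)$. Expanding the objective gives

$$
Q(\beta)=\lambda(\beta)+2\,v(\beta)'\varepsilon+\varepsilon'P_\beta\varepsilon. \tag{2}
$$

We write $L=\log(ek/q)\ge1$ and note that $qL^2\le C\sqrt{kq}$. Here and below, $C$ and $c$ are positive absolute constants that may change from line to line.

## 3. Uniform bounds for the CUE objective

### 3.1 A packing bound through tensor powers

The noise at two parameter values is similar when their projections are close. We measure this by

$$
d(\beta,\gamma)^2=1-\frac{\operatorname{tr}(P_\beta P_\gamma)}{k}=\frac{\|P_\beta-P_\gamma\|_F^2}{2k}.
$$

Thus $d$ is a pseudometric bounded by one, and $1-d^2$ is the average squared canonical correlation between $g(\beta)$ and $g(\gamma)$. We want to know how many parameter values can be mutually far apart.

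Consider first any orthogonal projections $P_1,\dots,P_H$ of rank $r$, and let $0<\delta\le1$. Suppose that

$$
\operatorname{tr}(P_iP_j)\le r(1-\delta^2)\quad\text{for }i\ne j. \tag{3}
$$

Suppose also that, for some $\Delta\ge1$ and every integer $m\ge1$, the tensor powers satisfy

$$
\operatorname{rank}\Big(\sum_{i=1}^H P_i^{\otimes m}\Big)\le F_m\,r^m,\qquad F_m=\Delta\binom{m+q}{q}. \tag{4}
$$

Call the sum $S$. Its trace is $Hr^m$, and

$$
\operatorname{tr}S^2=\sum_{i,j}\{\operatorname{tr}(P_iP_j)\}^m\le r^m\big(H+H^2e^{-m\delta^2}\big).
$$

In the inequality $(\operatorname{tr}S)^2\le\operatorname{rank}(S)\operatorname{tr}S^2$, the powers of $r$ cancel and leave

$$
1\le F_m\big(H^{-1}+e^{-m\delta^2}\big).
$$

Set $\ell=\log(e\Delta^{1/q}/\delta)\ge1$ and $m=q\lceil4\ell/\delta^2\rceil$. The bound $\binom{m+q}{q}\le\{e(m+q)/q\}^q$ gives $F_m\le\Delta(6e\ell/\delta^2)^q$. Since $\Delta^{1/q}/\delta^2\le e^{2\ell-2}$,

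$$
F_me^{-m\delta^2}\le\big(6e^{-1}\ell e^{-2\ell}\big)^q\le(6e^{-3})^q<\tfrac12 .
$$

Hence $H\le2F_m$, which proves the following lemma.

**Lemma 1.** *Under (3) and (4), $H\le2\Delta\{17\,\delta^{-2}\log(e\Delta^{1/q}/\delta)\}^q$.*

Now take $P_i=P_{\beta_i}$. The entries of $A(\beta)$ are affine in $\beta$, so

$$
A(\beta)^{\otimes m}=\sum_{|\alpha|\le m}\beta^\alpha A_\alpha
$$

for fixed matrices $A_\alpha$. There are $\binom{m+q}{q}$ of these matrices, and each has $k^m$ columns. The range of $P_\beta^{\otimes m}$ is the column space of $A(\beta)^{\otimes m}$. For every $\beta$, it lies in the span of the columns of the $A_\alpha$. Therefore (4) holds with $r=k$ and $\Delta=1$, and we obtain our first result.

**Theorem 1.** *Under Assumption 1, let $0<\delta\le1$. Any set of parameter values whose pairwise $d$-distances are at least $\delta$ has at most*

$$
2\left\{17\,\delta^{-2}\log(e/\delta)\right\}^q
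$$

*elements.*

The degree of the objective grows with $k$, but this bound involves neither $k$ nor $\Sigma$. When $\Sigma=I$, $d$ is the sine of the angle between $b(\beta)$ and $b(\gamma)$, and the packing number scales as $\delta^{-q}$. Section 5.2 shows that the larger exponent $2q$ is needed in general.

### 3.2 Uniform concentration of the objective

The two random terms in (2) are controlled by

$$
U=\sup_\beta\big|\varepsilon'P_\beta\varepsilon-k\big|,\qquad V=\sup_{\beta:\,\lambda(\beta)>0}\frac{|v(\beta)'\varepsilon|}{\|v(\beta)\|},
$$

with $V=0$ if $\lambda$ vanishes identically.

Theorem 1 allows a chaining argument for $U$ down to $d$-distance $\sqrt{q/k}$. Continuing the chain below that scale would lose a logarithm when $q$ is comparable to $k$. We handle the remainder through the vectors $P_\beta x$. For fixed $x$, they lie on a variety of degree at most $(4ek/q)^q$, to which Lemma 1 applies with $r=1$. The same argument bounds $V$. Section S-3 gives the proof of the resulting theorem.

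**Theorem 2.** *Under Assumption 1, every $\beta$ satisfies*

$$
\big|Q(\beta)-k-\lambda(\beta)\big|\le U+2V\sqrt{\lambda(\beta)}, \tag{5}
$$

*where*

$$
\mathbb EU\le CK^2\sqrt{kq},\qquad \mathbb EV^2\le CK^2\,q\log(ek/q).
$$

*If $\varepsilon$ is Gaussian and $M=0$, then (1) holds with probability at least $1-e^{-t}$, for every $t>0$.*

### 3.3 Estimation and inference

Let $\Xi=U+V^2$, so that $\mathbb E\,\Xi\le CK^2\sqrt{kq}$. Since $2V\sqrt\lambda\le\lambda/2+2V^2$, inequality (5) gives

$$
k+\tfrac12\lambda(\beta)-2\Xi\;\le\;Q(\beta)\;\le\;k+\tfrac32\lambda(\beta)+2\Xi\qquad\text{for all }\beta. \tag{6}
$$

Under correct specification, we also have $J\le Q(\beta^*)\le k+\Xi$. Chebyshev's inequality bounds the $1-\alpha$ quantile of the $\chi^2_k$ distribution by $k+\sqrt{2k/\alpha}$. These three facts and Markov's inequality yield the following corollary.

**Corollary 1.** *Suppose Assumption 1 holds.*

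*(i) Under correct specification, $\lambda(\widehat\beta)\le6\Xi$, $|J-k|\le2\Xi$, and $LR(\beta^*)\le3\Xi$. Each of these quantities has expectation at most $CK^2\sqrt{kq}$.*

*(ii) Every $\beta$ with $Q(\beta)\le\chi^2_{k,1-\alpha}$ satisfies*

$$
\lambda(\beta)\le4\Xi+2\sqrt{2k/\alpha},\qquad Q(\beta)-J\le2\Xi+\sqrt{2k/\alpha}.
$$

*(iii) Consider a sequence of correctly specified models with $K$ bounded. CUE is consistent if, for every $\eta>0$,*

$$
\inf_{\|\beta-\beta^*\|>\eta}\lambda(\beta)\big/\sqrt{kq}\to\infty.
$$

*(iv) Consider a sequence of models with $K$ bounded and $\inf_\beta\lambda(\beta)/\sqrt{kq}\to\infty$. The test that rejects when $J>\chi^2_{k,1-\alpha}$ has power tending to one.*

Part (ii) gives a check on local optimization. A local minimizer that is not rejected by the AR test obeys a loss bound of the same order as the global minimizer. This does not make local optimization adequate for the conditional LR test, whose decision can change with much smaller errors in $J$.

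Part (iv) concerns the conservative overidentification test discussed by Moreira, Newey, and Sharifvaghefi (2026). For fixed $q$, that test detects noncentralities of larger order than $\sqrt k$. The AR test needs the same order at a single prespecified parameter value.

## 4. CUE with estimated variance matrices

Let $\widehat\beta_F$ minimize the feasible objective $\widehat Q(\beta)=g(\beta)'\widehat\Omega(\beta)^{-1}g(\beta)$. Suppose that the model is correctly specified and that $(1+\eta)^{-1}\Omega\preceq\widehat\Omega\preceq(1+\eta)\Omega$ at every $\beta$, with $\eta\le1$. Then $Q(\widehat\beta_F)\le(1+\eta)^2Q(\beta^*)$, and (6) gives

$$
\lambda(\widehat\beta_F)\le6\eta k+12\,\Xi .
$$

This preserves the rate when $\eta$ is of order $\sqrt{q/k}$. Because Theorem 2 places no restriction on the conditioning of $\Sigma$, we can sometimes do better by applying it directly to a random variance matrix.

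**Assumption 2.** *We have $R=\sum_{i=1}^GX_i$ with $G\ge2k$ and $X_i=M/G+E_i$. The matrices $E_i$ are independent, and each has the same distribution as its negative. Almost surely, $\sum_iE_ibb'E_i'$ is positive definite for every $b\ne0$.*

The $X_i$ are cluster sums. They may have different distributions and need not have any moments. The rank condition holds if the $E_i$ have densities, because its failure requires $G$ equations $u'E_ib=0$ to hold at a point of a $(k+q-1)$-dimensional set of directions $(u,b)$.

The common center is restrictive. It holds when the clusters share an instrument design, and it is automatic when $M=0$. It does not cover individual observations with relevant, unequal instruments, as treated by Newey and Windmeijer (2009).

Use the cluster-robust estimator

$$
\widehat\Omega(\beta)=\sum_{i=1}^G(X_i-R/G)\,b(\beta)b(\beta)'(X_i-R/G)'.
$$

Define

$$
\widetilde\Omega(\beta)=\sum_iE_ib(\beta)b(\beta)'E_i',\qquad e(\beta)=\sum_iE_ib(\beta),\qquad \widetilde\lambda(\beta)=\bar g(\beta)'\widetilde\Omega(\beta)^{-1}\bar g(\beta).
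$$

Multiplying the $E_i$ by independent random signs changes neither their joint distribution nor $\widetilde\Omega$. Conditional on the $E_i$, the signs satisfy Assumption 1 with $B=(\operatorname{vec}E_1,\dots,\operatorname{vec}E_G)$. Write $w=e'\widetilde\Omega^{-1}e$ and $s=\bar g'\widetilde\Omega^{-1}e$. By Theorem 2, there are random variables $U$ and $V$ such that

$$
|w(\beta)-k|\le U,\qquad |s(\beta)|\le V\widetilde\lambda(\beta)^{1/2}\qquad\text{for all }\beta,
$$

and $\Xi=U+V^2$ has expectation at most $C\sqrt{kq}$.

On the event $\Xi\le G/4$, we have $w\le3G/4$. So $\widehat\Omega=\widetilde\Omega-ee'/G$ is positive definite, and the Sherman–Morrison formula gives

$$
\widehat Q=\widetilde\lambda+\frac{Gw}{G-w}+\frac{2Gs}{G-w}+\frac{s^2}{G-w}.
$$

The second term is within $16U$ of $k_G=Gk/(G-k)$. The third is at most $8V\widetilde\lambda^{1/2}\le\widetilde\lambda/2+32V^2$ in absolute value. The fourth lies between zero and $\widetilde\lambda$.

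It remains to compare $\widetilde\lambda$ with $\lambda$. Suppose that $\operatorname{vec}E_i\sim\mathcal N(0,\Sigma/G)$, and form $A(\beta)$ and $P_\beta$ from $B=\Sigma^{1/2}$. Then $\widetilde\Omega=G^{-1}A'\Gamma'\Gamma A$, where $\Gamma$ is a standard Gaussian matrix with $G$ rows. Let $\mathcal T$ be the set of unit vectors in the ranges of the $P_\beta$, and let $\xi$ be a standard Gaussian vector. Chevet's inequality (Ledoux and Talagrand, 1991, Section 3.3) and Theorem 2 give

$$
\mathbb E\sup_{x\in\mathcal T}\|\Gamma x\|\le\sqrt G+\mathbb E\sup_\beta\|P_\beta\xi\|\le C\sqrt G .
$$

By Gaussian concentration, $\widetilde\Omega\preceq C\Omega$ at every $\beta$ with probability at least $1-e^{-G}$. We have proved the following theorem.

**Theorem 3.** *Under Assumption 2, there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C\sqrt{kq}$ such that, outside an event of probability at most $C\sqrt{kq}/G$,*

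$$
k_G+\tfrac12\widetilde\lambda(\beta)-32\,\Xi\;\le\;\widehat Q(\beta)\;\le\;k_G+\tfrac52\widetilde\lambda(\beta)+32\,\Xi\qquad\text{for all }\beta .
$$

*Under correct specification, $\widetilde\lambda(\widehat\beta_F)\le128\,\Xi$ outside the same event. If in addition $\operatorname{vec}E_i\sim\mathcal N(0,\Sigma/G)$, then $\lambda(\widehat\beta_F)\le C\,\Xi$ outside a further event of probability at most $e^{-G}$.*

The theorem allows $k$ to be proportional to $G$. In that case the variance estimate is not consistent, and the estimate of $\Sigma$ may be singular. Estimation shifts the objective by $k_G-k$, which can be of order $k$. The shift does not depend on $\beta$, so it does not move the minimizer.

## 5. Least favorable designs

### 5.1 Homoskedastic errors

When $\Sigma=I$, CUE is LIML with known variance. This design already attains the order $\sqrt{kq}$. The next proposition uses standard arguments, which we give in Section S-4. Cai and Zhang (2018) obtain closely related lower bounds for singular subspaces.

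**Proposition 1.** *Let $\varepsilon$ be Gaussian and $\Sigma=I$. (i) If $M=0$, then $\mathbb E\,LR(\beta^*)=k-\mathbb EJ\ge\sqrt{kq}/6$. (ii) For every estimator $\widetilde\beta$, the supremum of $\mathbb E\lambda(\widetilde\beta)$ over correctly specified $M$ is at least $\sqrt{kq}/18$.*

Together with Corollary 1, this shows that the minimax risk over all $(\Sigma,M)$ in the correctly specified Gaussian model is of exact order $\sqrt{kq}$, and that CUE attains this order.

### 5.2 Heteroskedastic errors

Heteroskedasticity does change the shape of the objective. Let $k=qh$ for an integer $h\ge2$. Index the rows of $R$ by $(l,i)$, with $1\le l\le q$ and $1\le i\le h$. In both designs below, the rows are independent and Gaussian, as when the instruments are group indicators.

In the first design, all entries of $R$ are independent with mean zero. In row $(l,i)$, the standard deviation is $1$ for the outcome, $a^{-i}$ for regressor $l$, and $a^{-2h}$ for the other regressors. For $j\in\{0,\dots,h\}^q$, define $\beta(j)$ by $\beta_l(j)=a^{j_l+1/2}$. As $a\to\infty$, moment $(l,i)$ is dominated by the error in regressor $l$ when $i\le j_l$, and by the outcome error otherwise. Therefore

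$$
d\big(\beta(j),\beta(j')\big)^2\to\|j-j'\|_1/k .
$$

Let $q/k\le\delta^2\le1$ and $\rho=\lfloor\delta^2k\rfloor$. An $\ell_1$ ball of radius $\rho$ in $\mathbb Z^q$ has at most $2^q\binom{\rho+q}{q}\le(4e\delta^2h)^q$ points. A maximal set of indices at pairwise distance greater than $\delta^2k$ thus has at least $(4e\delta^2)^{-q}$ elements. For large $a$, the corresponding parameter values are at $d$-distance at least $\delta$.

When $q=1$, the limiting objective along this grid is a random walk with $k$ steps. Each step replaces one $\chi^2_1$ term by an independent one.

In the second design, the moments are

$$
g_{li}(\beta)=(\beta_l-i)\,\xi_{li}+\sigma\zeta_{li}+\frac{\sigma\beta_l}{i}+\sigma^2\sum_{l'\ne l}\beta_{l'}\xi_{lil'},
$$

where all $\xi$ and $\zeta$ variables are independent standard normals. For $\sigma>0$, $\Sigma$ is positive definite and $\beta^*=0$. Take $\beta=(i_1,\dots,i_q)'\in\{1,\dots,h\}^q$ and let $\sigma\to0$. The standardized moment $(l,i_l)$ tends to $1+\zeta_{li_l}$, while the standardized means of all other moments tend to zero. Hence $\lambda(\beta)\to q$ and $v(\beta)'\varepsilon\to\sum_l\zeta_{li_l}$. By Fatou's lemma,

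$$
\liminf_{\sigma\to0}\mathbb EV\ge\sqrt q\;\mathbb E\max_{i\le h}\zeta_{1i}\ge c\sqrt{q\log h}.
$$

**Proposition 2.** *Let $k/q\ge2$ be an integer. (i) For $q/k\le\delta^2\le1$, some positive definite $\Sigma$ admits $(4e\delta^2)^{-q}$ or more parameter values at pairwise $d$-distance at least $\delta$. (ii) Some correctly specified Gaussian model has $\mathbb EV^2\ge c\,q\log(ek/q)$.*

Thus Theorem 1 is sharp up to its logarithm and constant, and both expectation bounds in Theorem 2 are sharp up to constants.

## 6. Conclusion

The CUE objective can be as rough as a random walk, yet its noise is uniformly of order at most $\sqrt{kq}$ for every variance matrix. Exact global minimization therefore attains the homoskedastic minimax rate with no condition on eigenvalues and no bound on the parameter space.

We have not optimized the constants, so the results give rates and not new critical values. The packing bound extends beyond linear IV. If the entries of $A(\beta)$ are polynomials of degree $D$, then (4) holds with $\Delta=D^q$. We do not know the best constant in (1), or how far the common-center condition in Theorem 3 can be relaxed.

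# Supplemental appendix

Throughout, $\xi$ and $\widetilde\xi$ are independent standard Gaussian vectors in $\mathbb R^N$.

## S-1. Comparison with Gaussian errors

The following lemma collects standard decoupling arguments, as used by Krahmer, Mendelson, and Rauhut (2014).

**Lemma S.1.** *Let $\varepsilon$ be as in Assumption 1. For any bounded set $\mathcal U$ of vectors and any bounded set $\mathcal D$ of symmetric matrices,*

$$
\mathbb E\sup_{x\in\mathcal U}|x'\varepsilon|^2\le CK^2\,\mathbb E\sup_{x\in\mathcal U}|x'\xi|^2,\qquad
\mathbb E\sup_{D\in\mathcal D}|\varepsilon'D\varepsilon-\operatorname{tr}D|\le CK^2\,\mathbb E\sup_{D\in\mathcal D}|\xi'D\widetilde\xi|.
$$

*Proof.* We use the contraction principle (Ledoux and Talagrand, 1991, Lemma 4.6). Let $(\eta_i)$ and $(\zeta_i)$ be sequences of independent symmetric variables with $\Pr(|\eta_i|>t)\le C_1\Pr(|\zeta_i|>t)$ for all $i$ and $t>0$, where $C_1\ge1$. The principle states that $\mathbb E\|\sum\eta_ix_i\|^p\le C_1^p\,\mathbb E\|\sum\zeta_ix_i\|^p$ for any vectors $x_i$, any seminorm, and $p\ge1$.

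Since $\Pr(|\xi_i|>t)\ge ce^{-t^2}$, Assumption 1 gives

$$
\Pr(|\varepsilon_i|>t)\le C\Pr(K|\xi_i|>t),\qquad \Pr(\varepsilon_i^2>t)\le C\Pr(2K^2|\xi_i\widetilde\xi_i|>t).
$$

Symmetrization and contraction now show that

$$
\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|^p\le(CK)^p\,\mathbb E\Big\|\sum\xi_ix_i\Big\|^p,\qquad p=1,2. \tag{S.1}
$$

This proves the first claim.

For the second, we treat the off-diagonal and diagonal terms separately. The off-diagonal part of $\varepsilon'D\varepsilon$ is four times the average of $\sum_{i\in I,\,j\notin I}D_{ij}\varepsilon_i\varepsilon_j$ over all subsets $I$. For fixed $I$, we may replace $\varepsilon_j$, $j\notin I$, by the coordinates of an independent copy $\widetilde\varepsilon$ without changing the joint distribution. The resulting sum is a conditional expectation of $\varepsilon'D\widetilde\varepsilon$. By Jensen's inequality, the off-diagonal part contributes at most $4\,\mathbb E\sup_D|\varepsilon'D\widetilde\varepsilon|$. Two applications of (S.1) bound this as required.

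By symmetrization and contraction, the diagonal part $\sum_iD_{ii}(\varepsilon_i^2-1)$ contributes at most $CK^2\,\mathbb E\sup_D|\sum_iD_{ii}\xi_i\widetilde\xi_i|$. The last sum is the average of $\xi'D\widetilde\xi$ over sign changes of the pairs $(\xi_i,\widetilde\xi_i)$. Jensen's inequality completes the proof. ∎

## S-2. Directions of weighted moments

Call $f:\mathbb R^q\to\mathbb R^N$ a *weighted moment map* if

$$
f(\beta)=f_0+T\,A(\beta)\Omega(\beta)^{-1}a(\beta)
$$

for a fixed vector $f_0$, a fixed matrix $T$, and an affine function $a:\mathbb R^q\to\mathbb R^k$. Examples are $v(\beta)$ and, for fixed $x$, the map $f_0+TP_\beta x$.

**Lemma S.2.** *Take $H\ge1$ weighted moment maps. Let $\mathcal U$ consist of zero and the vectors $\pm f(\beta)/\|f(\beta)\|$, over all these maps and all $\beta$ with $f(\beta)\ne0$. Then*

$$
\mathbb E\sup_{x\in\mathcal U}x'\xi\le C\sqrt{qL+\log H}.
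$$

*Proof.* Fix one map. For complex $\beta$ with $\det\Omega(\beta)\ne0$, let

$$
u(\beta)=\Omega(\beta)^{-1}a(\beta),\qquad \phi(\beta)=(1,\beta')'\otimes(1,u(\beta)')'.
$$

Let $X$ be the Zariski closure of the image of $\phi$ in projective space. It is irreducible. It has dimension $q$, because the coordinates of $\phi$ include $1$ and $\beta$.

A generic set of $q$ hyperplanes meets $X$ in $\deg X$ distinct points, all in the image of $\phi$. Each point gives an isolated solution $(\beta,u)\in\mathbb C^q\times\mathbb C^k$ of a square polynomial system. The $k$ equations $\Omega(\beta)u=a(\beta)$ have degrees at most $(2,1)$ in $(\beta,u)$. The $q$ hyperplane equations have degrees at most $(1,1)$. By the two-homogeneous Bézout theorem (Morgan and Sommese, 1987), the number of isolated solutions is at most the coefficient of $y^qz^k$ in $(2y+z)^k(y+z)^q$. Hence

$$
\deg X\le2^q\binom{k+q}{q}\le(4ek/q)^q=:\Delta .
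$$

Chardin (1989) shows that the forms of degree $m$, restricted to an irreducible projective variety $X$ of dimension $q$, span a space of dimension at most $\deg X\binom{m+q}{q}$. By duality, the tensors $\phi(\beta)^{\otimes m}$ span a space of dimension at most $\Delta\binom{m+q}{q}$. The same is true of the tensors $f(\beta)^{\otimes m}$, since $f$ is a linear function of $\phi$.

Therefore (4) holds with $r=1$ for the projections onto the lines spanned by the values of $f$. By Lemma 1, a maximal family of such lines whose pairwise angles have sine at least $\delta$ has at most $\exp[Cq\{L+\log(1/\delta)\}]$ members. The unit vectors on these lines form a $\sqrt2\,\delta$-net for the directions of $f$. Taking the union over all maps, the covering numbers of $\mathcal U$ satisfy

$$
\log N(\mathcal U,\delta)\le\log H+Cq\{L+\log(1/\delta)\},\qquad0<\delta\le1.
$$

Dudley's bound $\mathbb E\sup_{x\in\mathcal U}x'\xi\le C\int_0^1\sqrt{\log N(\mathcal U,\delta)}\,d\delta$ gives the result. ∎

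## S-3. Proof of Theorem 2

Inequality (5) follows from (2).

*Step 1: the linear term.* Apply Lemma S.2 to the single map $v$. The supremum in that lemma is a 1-Lipschitz function of $\xi$, so its variance is at most one and its second moment is at most $CqL$. Lemma S.1 gives $\mathbb EV^2\le CK^2qL$.

*Step 2: chaining at coarse scales.* By Lemma S.1, the bound on $\mathbb EU$ follows from

$$
\mathbb E\sup_\beta|\xi'P_\beta\widetilde\xi|\le C\sqrt{kq}. \tag{S.2}
$$

Let $j_0$ be the smallest nonnegative integer with $4^{-j_0}\le q/k$. Then $j_0\le L$. Let $\mathcal N_0$ be a single parameter value. For $1\le j\le j_0$, let $\mathcal N_j$ be a maximal set with pairwise $d$-distances at least $2^{-j}$. Theorem 1 gives $\log|\mathcal N_j|\le Cq(j+1)$.

Let $P_{\beta,j}$ be the projection at a point of $\mathcal N_j$ nearest to $\beta$. That point is at distance at most $2^{-j}$ from $\beta$. Write

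$$
P_\beta=P_{\beta,0}+\sum_{j=1}^{j_0}(P_{\beta,j}-P_{\beta,j-1})+D_\beta,\qquad D_\beta=P_\beta-P_{\beta,j_0}.
$$

The first term does not depend on $\beta$ and contributes at most $\sqrt k$ to (S.2). The $j$th difference takes at most $e^{Cq(j+1)}$ values. Each has Frobenius norm at most $3\cdot2^{-j}\sqrt{2k}$. Each has operator norm at most one, being a difference of orthogonal projections.

For symmetric $D$ with operator norm at most one and $|t|\le1/2$,

$$
\mathbb E\exp(t\,\xi'D\widetilde\xi)=\det(I-t^2D^2)^{-1/2}\le\exp(t^2\|D\|_F^2).
$$

So the expected maximum of $|\xi'D\widetilde\xi|$ over $H$ such matrices is at most $C\{\max\|D\|_F\sqrt{\log2H}+\log2H\}$. The differences therefore contribute at most

$$
C\sum_{j=1}^{j_0}\Big\{2^{-j}\sqrt{kq(j+1)}+q(j+1)\Big\}\le C\big(\sqrt{kq}+qL^2\big)\le C\sqrt{kq}.
$$

*Step 3: the remainder.* We use a self-bounding argument of the kind in Krahmer, Mendelson, and Rauhut (2014), with Lemma S.2 in place of their entropy bound in operator norm. We have $\operatorname{tr}D_\beta^2\le2k4^{-j_0}\le2q$ and $\log|\mathcal N_{j_0}|\le CqL$. Put $W(x)=\sup_\beta\|D_\beta x\|$.

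Fix $x$ and write $P=P_{\beta,j_0}$. The vector $D_\beta x=P_\beta x-Px$ is a value of one of $|\mathcal N_{j_0}|$ weighted moment maps. Conditioning on $\xi$ and applying Lemma S.2 to $\widetilde\xi$ gives

$$
\mathbb E\sup_\beta|\xi'D_\beta\widetilde\xi|\le C\sqrt{qL}\;\mathbb EW(\xi). \tag{S.3}
$$

To bound $W$, use the identity

$$
D_\beta^2x=(I-P)P_\beta(I-P)x+P(I-P_\beta)Px .
$$

Each vector on the right is again a value of one of $|\mathcal N_{j_0}|$ weighted moment maps. The two vectors are orthogonal, so each has norm at most $\|D_\beta^2x\|\le W(x)$. Thus (S.3) also holds with $D_\beta^2$ in place of $D_\beta$. Lemma S.1, applied to the matrices $D_\beta^2$ with Gaussian errors, now yields

$$
\mathbb EW(\xi)^2=\mathbb E\sup_\beta\xi'D_\beta^2\xi\le2q+C\sqrt{qL}\,\big\{\mathbb EW(\xi)^2\big\}^{1/2}.
$$

The left side is finite because $W(\xi)\le\|\xi\|$. Hence $\mathbb EW(\xi)^2\le CqL$. By (S.3), the remainder contributes at most $CqL\le C\sqrt{kq}$. This proves (S.2).

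*Step 4: the Gaussian tail.* If $M=0$, then $\sqrt{Q(\beta)}=\|P_\beta\varepsilon\|$. The variable $\sup_\beta\big|\|P_\beta\varepsilon\|-\sqrt k\big|$ is a 1-Lipschitz function of $\varepsilon$. It is at most $U/\sqrt k$, so its mean is at most $C\sqrt q$. Gaussian concentration gives (1). ∎

## S-4. Proof of Proposition 1

With $\Sigma=I$ and a unit vector $b$, the objective is $\|Rb\|^2$ and the noncentrality is $\|Mb\|^2$.

(i) Write $R=(r_1,R_2)$, where $r_1$ is the first column. The vector $z=R_2'r_1/\|r_1\|$ is standard Gaussian in $\mathbb R^q$ and independent of $r_1$. Evaluating the objective at the unit vector $b=\tfrac14(\sqrt{15},\,-z'/\|z\|)'$ gives

$$
J\le\tfrac{15}{16}\|r_1\|^2-\tfrac{\sqrt{15}}{8}\|r_1\|\,\|z\|+\tfrac1{16}\|R_2z\|^2/\|z\|^2 .
$$

Splitting $R_2$ along $r_1$ and its orthogonal complement shows that the last ratio has mean $q+k-1$. Also $\mathbb E\|r_1\|\ge\sqrt{k/2}$ and $\mathbb E\|z\|\ge\sqrt{q/2}$. Since $q\le\sqrt{kq}$,

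$$
\mathbb EJ\le k-\tfrac{\sqrt{15}-1}{16}\sqrt{kq}\le k-\tfrac16\sqrt{kq}.
$$

Finally, $\mathbb EQ(\beta^*)=k$.

(ii) Let $\theta=\tfrac12\sqrt{q/k}$. Draw $u$ uniformly from the unit sphere in $\mathbb R^{q+1}$. Given $u$, draw the rows of $M$ independently from $\mathcal N(0,\theta(I-uu'))$. Then $Mu=0$ and the first coordinate of $u$ is nonzero almost surely, so the model is correctly specified.

Let $\widetilde b$ be the unit vector corresponding to $\widetilde\beta$. Given $(u,R)$, each row of $M$ has variance $\theta(1+\theta)^{-1}(I-uu')$. Therefore

$$
\mathbb E\lambda(\widetilde\beta)\ge\frac{k\theta}{1+\theta}\,\mathbb E\{1-(u'\widetilde b)^2\}\ge\frac{\sqrt{kq}}{3}\,\mathbb E\{1-(u'\widetilde b)^2\}. \tag{S.4}
$$

Let $\mathbb P_0$ be the law under which $u$ is uniform and $R$ is independent of $u$, with independent $\mathcal N(0,1+\theta)$ entries. The Kullback–Leibler divergence of the joint law of $(u,R)$ from $\mathbb P_0$ is

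$$
\frac k2\Big\{\log(1+\theta)-\frac{\theta}{1+\theta}\Big\}\le\frac{k\theta^2}{4}=\frac q{16}.
$$

Under $\mathbb P_0$, the integer moments of $(q+1)(u'\widetilde b)^2$ are at most those of $\chi^2_1$. So $\mathbb E_0\exp\{(q+1)(u'\widetilde b)^2/4\}\le\sqrt2$. The Donsker–Varadhan inequality $\mathbb Ef\le\mathrm{KL}+\log\mathbb E_0e^f$ gives

$$
\mathbb E(u'\widetilde b)^2\le\frac{q/4+2\log2}{q+1}\le\frac56 .
$$

Substituting in (S.4) bounds the average risk, and hence the maximal risk, from below by $\sqrt{kq}/18$. ∎
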